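# Global Convergence and Resolution of Reweighted Atomic Norm Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Atomic norm minimization (ANM) recovers $K$ frequencies from compressive samples of $L$ signals of length $N$ when the frequencies are a few multiples of $1/N$ apart. Reweighted atomic-norm minimization (RAM) was proposed by Yang and Xie to go below this limit, on the evidence of local convergence and simulations. In this paper, RAM is proved to converge globally and to return the exact frequencies after finitely many iterations, however close they are. The separation condition is replaced by a condition on the forward-backward smoothed correlation matrix of the sources, which allows up to $2L$ sources in a resolution cell. Under this condition, $O(K\ln^6N)$ suitably distributed random samples suffice, and the signal error reaches the noise level in logarithmically many iterations. Conversely, $2L+1$ sources can trap the iteration on an open set of amplitudes. With one snapshot and small regularization, RAM started from ANM can fail on three sources at any spacing below $1/(N-1)$.

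## I. Introduction

Continuous compressed sensing seeks to recover a few sinusoids with arbitrary real frequencies from a small number of samples. It arises in line spectral estimation and in direction of arrival estimation with sparse arrays. The data matrix is
$$Y^o=\sum_{k=1}^K a_N(f_k)s_k\in\mathbb C^{N\times L},\qquad a_m(f)=[1,e^{i2\pi f},\dots,e^{i2\pi(m-1)f}]^T,\tag{1}$$
where the $f_k\in\mathbb T=\mathbb R/\mathbb Z$ are distinct and the $s_k\in\mathbb C^{1\times L}$ are nonzero. Only $M$ rows of $Y^o$ are observed, possibly in noise.

ANM recovers the frequencies if they are separated by about $4/N$ [2]–[4]. For full data this has been improved to $2.52/N$ [5], and about $2/N$ is necessary in the worst case [6]. To obtain higher resolution, Yang and Xie [1] replaced the atomic norm by a log-det metric and minimized it by a sequence of weighted ANM problems. They showed that the metric approaches the atomic $\ell_0$ norm. This does not tell whether their algorithm, RAM, finds the sparse solution. To our knowledge, no guarantee below the resolution limit of ANM has been published for it.

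Other methods avoid a separation condition in different ways. Hankel matrix recovery can succeed with close frequencies [8]. Its general guarantees, however, involve an incoherence parameter [7] or Gaussian measurements [9]. Fourier interpolation algorithms [10], [11] allow arbitrary amplitudes, but they approximate the signal rather than the frequencies and use a number of samples superlinear in $K$. Global results for reweighted least squares [12], [13] assume a null space property under which the convex program already succeeds. Closest in spirit is the result of Wipf and Rao [14] for sparse Bayesian learning on a finite dictionary. It requires orthogonal sources, and hence $L\ge K$.

In this paper, we show that the resolution of RAM is governed by a correlation parameter $\kappa$ of the sources. This parameter stays bounded as frequencies merge, provided that the merging sources are linearly independent over the *real* numbers. The results are as follows.

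1. With full data and $\kappa K<N$, RAM with a small final regularization recovers the frequencies exactly from every initialization (Theorem 3).
2. With compressive and noisy data, RAM started from ANM converges linearly to the noise level, and it terminates exactly in the absence of noise. The sample size does not depend on the minimum separation or the dynamic range (Theorem 4).
3. The guarantee for arbitrary initializations fails at $2L+1$ sources. For $L=1$, failure occurs even from the ANM initialization (Theorem 5).

For $K\le2L$, no condition on the frequencies is needed. For larger $K$, independence is needed only within each cell. The cells have width of order $K^2/N$ for the weights of [1], and of order $1/N$ if the weights are computed from half of the aperture.

Several ingredients are known. The smoothed correlation matrix comes from subspace methods [15], [16]. Tying the regularization to an effective rank follows an idea in [12]. The statistical dimension and the edge-weighted sampling law are from Avron *et al.* [17], who treat a fixed spectral prior. Reproducing filters built from Christoffel functions, and the quadratic price of one-sided filters, appear in Ostrovskii [18]. The probabilistic input is a theorem of Brugiapaglia *et al.* [19].

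We use the following notation. Rows are indexed by $0,\dots,N-1$. The symbol $|\cdot|$ denotes a modulus, a determinant, the length of an arc, or the variation of a measure. Vector norms are Euclidean, and $\langle x,y\rangle=\Re(xy^H)$ for row vectors. The norms of $L^2(\mu)$ and $L^2(\mathbb T)$ are $\|\cdot\|_\mu$ and $\|\cdot\|_2$. The space of functions $c^Ha_m(f)$, $c\in\mathbb C^m$, is $\mathcal P_m$. The true spectrum is $\nu^o=\sum_ks_k\delta_{f_k}$. The letter $C$ denotes a sufficiently large absolute constant.

Section II recalls RAM. Section III introduces $\kappa$ and the inequality on which the analysis rests. Section IV gives the recovery guarantees, and Section V the converse. Section VI concludes.

## II. Preliminary Properties of RAM

Let $\Omega=(t_1,\dots,t_M)$ be drawn independently from a distribution $\xi$ on the row indices, and define
$$\|Y\|_\Omega^2=\frac1M\sum_{l=1}^M\frac{\|Y_{t_l}\|^2}{\xi(t_l)}.$$
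For full data, let $\|Y\|_\Omega=\|Y\|_F$. Given observations $\widetilde Y$, the feasible set is $\mathcal S=\{Y:\|Y-\widetilde Y\|_\Omega\le\eta\}$. We assume that $Y^o\in\mathcal S$.

For a positive measure $\mu$ on $\mathbb T$ and $\epsilon>0$, let
$$T_m=\int a_ma_m^H\,d\mu,\qquad R_m=T_m+\epsilon I,$$
$$Q_m(f)=a_m(f)^HR_m^{-1}a_m(f),\qquad \mathrm{df}_m=\operatorname{tr}(T_mR_m^{-1})=\int Q_m\,d\mu.$$
Here $1/Q_m$ is the Capon spectrum and $\mathrm{df}_m$ is the statistical dimension. With $\|p\|_R^2=\|p\|_\mu^2+\epsilon\|p\|_2^2$, we have
$$Q_m(f)=\max_{0\ne p\in\mathcal P_m}|p(f)|^2/\|p\|_R^2.\tag{2}$$
Hence $Q_m$ and $\mathrm{df}_m$ are nondecreasing in $m$. By eigenvalue interlacing, adding $r$ atoms to $\mu$ raises $\mathrm{df}_m$ by at most $r$.

Fix a window length $n\le N$. A superscript $(j)$ marks quantities built from the iterate $(\mu_j,\epsilon_j)$. RAM solves
$$\min_{Y\in\mathcal S,\ T_N\ge0}\ \operatorname{tr}\big[(R_n^{(j)})^{-1}T_n\big]+\operatorname{tr}\big(Y^HT_N^{-1}Y\big)\tag{3}$$
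over Toeplitz matrices $T_N$ with leading block $T_n$. The algorithm of [1] is the case $n=N$. If $\mu_0=0$, the first iteration is ANM.

As in [1, Theorem 3], a Vandermonde decomposition of $T_N$ turns (3) into
$$\nu_{j+1}\in\arg\min_\nu\Big\{\int\sqrt{Q_n^{(j)}}\,d|\nu|:\int a_N\,d\nu\in\mathcal S\Big\},\qquad \mu_{j+1}=\frac{|\nu_{j+1}|}{\sqrt{Q_n^{(j)}}}.\tag{4}$$
The measure $\nu_{j+1}$ has at most $N$ atoms, which are the estimated frequencies with their amplitudes. Our results hold for every choice of such minimizers. We write $Y_j=\int a_N\,d\nu_j$.

Let $d_{j+1}$ be the optimal value in (4). Then
$$d_{j+1}=\int Q_n^{(j)}\,d\mu_{j+1}=\Big\|\frac{d\nu_{j+1}}{d\mu_{j+1}}\Big\|_{\mu_{j+1}}^2.$$
Consequently, for $j\ge1$ and every function $h$,
$$\int|h|\,d|\nu_j|\le\sqrt{d_j}\,\|h\|_{\mu_j},\qquad \operatorname{tr}\big[Y_j^H(R_N^{(j)})^{-1}Y_j\big]\le d_j.\tag{5}$$
Since $\nu^o$ and $\nu_j$ are feasible in (4),
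$$d_{j+1}\le\Gamma_j\triangleq\sum_k\|s_k\|\sqrt{Q_n^{(j)}(f_k)},\qquad d_{j+1}\le\sqrt{d_j\,\mathrm{df}_n^{(j)}}.\tag{6}$$
The second bound gives
$$g_j\triangleq\mathrm{df}_n^{(j)}+d_j-2d_{j+1}\ge\Big(\sqrt{\mathrm{df}_n^{(j)}}-\sqrt{d_j}\Big)^2.\tag{7}$$
By concavity of the log-determinant, for every $c>0$,
$$\ln\big|cT_n^{(j+1)}+\epsilon_jI\big|\le\ln\big|R_n^{(j)}\big|+c\,d_{j+1}-\mathrm{df}_n^{(j)}.\tag{8}$$
Thus $E_j=\ln|R_n^{(j)}|+d_j$ satisfies $E_{j+1}\le E_j-g_j$ whenever $\epsilon_{j+1}\le\epsilon_j$.

A triple $(\nu,\mu,\epsilon)$ is a *fixed point* if $(\nu,\mu)$ is a possible output of (4) for the input $(\mu,\epsilon)$.

**Lemma 1.** If $\epsilon_j$ is eventually constant, then every subsequence of the iterates has a further subsequence that converges weakly to a fixed point.

*Proof:* Eventually $E_j$ is nonincreasing and bounded below. Hence $g_j\to0$, and $d_j$, $\mu_j(\mathbb T)$ and $|\nu_j|(\mathbb T)$ are bounded. Let $(\nu,\mu)$ be a weak subsequential limit, and let $d$ be the optimal value of (4) for its weight. Then $\nu$ is feasible, and $d_{j+1}\to d$ along the subsequence.

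The functional
$$\|d\nu/d\mu\|_\mu^2=\sup_{h\ \rm continuous}\Big\{2\int\langle h,d\nu\rangle-\|h\|_\mu^2\Big\}$$
is lower semicontinuous. Therefore
$$2d\le2\int\sqrt{Q_n}\,d|\nu|\le\int Q_n\,d\mu+\|d\nu/d\mu\|_\mu^2\le\lim(2d_{j+1}+g_j)=2d.$$
Equality throughout means that $\nu$ is a minimizer and $\mu=|\nu|/\sqrt{Q_n}$. ∎

## III. Enhancing Resolution via Implicit Spatial Smoothing

Refer the amplitudes to the center of the array by setting
$$\tilde s_k=e^{i\pi(N-1)f_k}s_k,\qquad u_k=\tilde s_k/\|s_k\|.$$
The choice of a real representative of $f_k$ affects only the sign of $u_k$. For an integer $b\ge1$, define
$$[P_b]_{kl}=\langle u_k,u_l\rangle\left(\frac{\sin\pi b(f_k-f_l)}{b\sin\pi(f_k-f_l)}\right)^2,\qquad \kappa_b=\frac1{\lambda_{\min}(P_b)}\in[1,\infty].\tag{9}$$
This is the source correlation matrix after forward-backward smoothing over $2b-1$ subarrays. RAM performs no such smoothing. The next theorem shows that its Toeplitz weights benefit from it nonetheless.

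**Theorem 1.** Let $m=N-2b+2\ge1$. For all $\mu$ and $\epsilon>0$,
$$\sum_{k=1}^K\|s_k\|^2Q_m(f_k)\le\kappa_b\operatorname{tr}\big(Y^{oH}R_N^{-1}Y^o\big).\tag{10}$$

*Proof:* Let $v_k=e^{-i\pi(m-1)f_k}a_m(f_k)$. Reversing the indices and conjugating leaves $v_k$ and $R_m$ unchanged. Hence the positive semidefinite matrix
$$G_{kl}=\|s_k\|\|s_l\|\,v_k^HR_m^{-1}v_l$$
is real.

For $|h|<b$, the $m$ consecutive rows of $Y^o$ starting at row $b-1+h$ form the matrix $Y^{[h]}=\sum_kv_ke^{i2\pi hf_k}\tilde s_k$. The corresponding principal block of $R_N$ is $R_m$, so
$$\operatorname{tr}\big(Y^{[h]H}R_m^{-1}Y^{[h]}\big)\le\operatorname{tr}\big(Y^{oH}R_N^{-1}Y^o\big).$$
Average over $h$ with weights $(b-|h|)/b^2$. Since $G$ is real and symmetric, the left side becomes $\operatorname{tr}(GP_b)\ge\operatorname{tr}(G)/\kappa_b$. ∎

Thus a Toeplitz matrix that explains the data must assign a low cost to each true frequency.

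If $K\le2L$, generic centered amplitudes give $\kappa_1<\infty$, and this value does not depend on the frequencies. For larger $K$, a local condition suffices.

**Proposition 1.** Let $0<w\le1/2$ and $\kappa_0\ge1$. Suppose that every arc $I$ of length $w$ contains at most $r$ frequencies, and that
$$\Big\|\sum_{f_k\in I}x_ku_k\Big\|^2\ge\frac1{\kappa_0}\sum_{f_k\in I}x_k^2\quad\text{for all real }x_k.\tag{11}$$
If $bw\ge4r\kappa_0$, then $\kappa_b\le2\kappa_0$.

*Proof:* See Appendix A. ∎

**Remark 1.** Condition (11) permits $2L$ sources in each arc, at arbitrarily small distances. ANM cannot resolve such sources. Applying Bernstein's inequality to its dual polynomial shows that exact recovery requires $\|u_k-u_l\|\le\pi(N-1)|f_k-f_l|$. Under (11), ANM therefore fails once two frequencies in an arc are closer than $\sqrt{2/\kappa_0}/(\pi N)$.

## IV. Global Convergence of RAM

### A. Exactness of Fixed Points

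Theorem 1 will bound the cost $\Gamma$ of the true spectrum. The following result converts such a bound into exact recovery.

**Theorem 2.** Let $\eta=0$ and $0<\gamma<n$. Suppose that the $2K$ vectors $a_N(f_k)$, $a_N'(f_k)$, restricted to $\Omega$, are linearly independent. Then there is $\epsilon^*>0$, depending on $\nu^o$, $N$, $\Omega$, $n$ and $\gamma$, such that every fixed point with
$$\epsilon<\epsilon^*,\qquad\Gamma\le\gamma,\qquad\|Y-Y^o\|_F^2\le\gamma\epsilon\tag{12}$$
has $\nu=\nu^o$. Moreover, $\nu^o$ is the unique minimizer in (4) for every weight polynomial sufficiently close to the $Q_n$ of this fixed point.

*Proof:* See Appendix B. ∎

### B. Full Data

**Theorem 3.** Suppose that the data are full and noiseless, and that
$$2K\le N,\qquad \kappa_bK<n\le N-2b+2.$$
Then there is $\epsilon^*>0$ with the following property. For every initialization, and every schedule that is eventually equal to a constant below $\epsilon^*$, we have $\nu_j=\nu^o$ for all large $j$.

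*Proof:* At a fixed point, the Cauchy–Schwarz inequality, Theorem 1, (5) and (6) give
$$\Gamma^2\le\kappa_bKd\le\kappa_bK\Gamma.$$
The confluent Vandermonde vectors are independent because $2K\le N$. Hence Theorem 2 applies with $\gamma=\kappa_bK$.

Suppose that $\nu_{j+1}\ne\nu^o$ for infinitely many $j$. By Lemma 1, a subsequence of the corresponding weights $Q_n^{(j)}$ converges to the weight of a fixed point. This contradicts the last statement of Theorem 2. ∎

**Remark 2.** The choice $b=1$, $n=N$ covers the algorithm of [1], including its rule of halving $\epsilon$ down to a floor, once the floor is small enough. For example, take one snapshot of two sources whose phases at the array center differ by $\vartheta$. They are recovered exactly at every separation and every power ratio if $N\ge4$ and $N(1-|\cos\vartheta|)>2$.

### C. Compressive and Noisy Data

With missing rows, $\epsilon$ should not fall faster than the estimate improves. Given a budget $D$ and a floor $\underline\epsilon>0$, we set
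$$\epsilon_j=\min\{\epsilon\ge\underline\epsilon:\ \mathrm{df}_n(\mu_j,\epsilon)\le D\},\qquad j\ge1.\tag{13}$$
This requires only the eigenvalues of $T_n^{(j)}$.

**Theorem 4.** Let $n\ge N/2$, $m=N-2b+2\ge N/2$, and
$$C\kappa K\le D\le N/C,\qquad (n-m)D^2\le N.\tag{14}$$
Suppose that one of the following holds:

- the data are full;
- $\xi$ is uniform and $M\ge CD^2\ln^3N$;
- $\xi(t)\propto1/\min(t+1,N-t)$ and $M\ge CD\ln^6N$.

With probability at least $1-1/N$, the following is true simultaneously for all signals (1) with $\kappa_b\le\kappa$ and all admissible noise. Run RAM with rule (13) and
$$\mu_0=0,\qquad\underline\epsilon\ge\frac{\eta^2}{\kappa K},\qquad\epsilon_0\ge\max\Big\{\underline\epsilon,\ N\sum_k\|s_k\|^2\Big\}.$$
Then:

1. $\|Y_j-Y^o\|_F^2\le C\kappa K\epsilon_j$ for all $j\ge1$.
2. $\epsilon_j=\underline\epsilon$ for some $1\le j\le2+2\ln(\epsilon_0/\underline\epsilon)$, and for all large $j$.
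3. If $\eta=0$ and $\underline\epsilon$ is below a positive threshold depending on the instance, then $\nu_j=\nu^o$ for all large $j$.

Part 1 also holds for the halving rule $\epsilon_j=\max\{2^{-j}\epsilon_0,\underline\epsilon\}$ if $D\ge C\kappa K\log_2(2\epsilon_0/\underline\epsilon)$.

*Proof:* See Appendix E, which uses Appendices C and D. ∎

With $\underline\epsilon=\eta^2/(\kappa K)$, the error reaches $C\eta$ in logarithmically many iterations.

**Remark 3.** Take $D=C\kappa K$. Theorem 4 and Proposition 1 give the following three regimes, in none of which a minimum separation appears.

| Window | Smoothing parameter | Condition on the sources |
|---|---|---|
| $n=N$ | $b=1$ | $K\le2L$ and $\kappa_1\le\kappa$; arbitrary frequencies |
| $n=N$ | $b=1+\lfloor N/(2D^2)\rfloor$ | (11) on arcs of length $Cr\kappa_0^3K^2/N$ |
| $n=\lceil N/2\rceil$ | $b=\lfloor N/4\rfloor$ | (11) on arcs of length $Cr\kappa_0/N$ |

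The last row changes only the weight in (3). It permits $K$ proportional to $N/\kappa_0$.

## V. A Limit of Resolution Enhancement

Any $2L+1$ vectors in $\mathbb C^L$ are dependent over $\mathbb R$, so $\kappa_1=\infty$ when $K>2L$. The conclusion of Theorem 3 for $n=N$ fails at exactly this point.

We say that RAM is *trapped* from a first iterate if, for every $\delta>0$, there is $\epsilon'>0$ such that all schedules $\epsilon'\ge\epsilon_1\ge\epsilon_2\ge\cdots>0$ give
$$|\nu_j|([f_1,f_K])\le\delta\quad\text{for all }j\ge1.$$
Here $f_1<\dots<f_K<f_1+1$. In other words, the estimate never carries appreciable amplitude on the arc containing all the true frequencies.

**Theorem 5.** Suppose that the data are full and noiseless and that $n=N$.

1. Let $K=2L+1\le N$. For any frequencies, there is a nonempty open set of amplitudes for each of which RAM is trapped from some feasible first iterate.
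2. Let $L=1$, $N\ge6$ and $0<\Delta<1/(N-1)$. For the frequencies $-\Delta,0,\Delta$, there is a nonempty open set of complex amplitudes for which RAM is trapped from the ANM solution.

*Proof:* See Appendix F. ∎

**Remark 4.** The signals in Part 2 have a unique sparsest decomposition, since $N\ge2K$. The log-det metric is insensitive to source correlation as $\epsilon\to0$ [1, Theorem 2]. Theorem 5 shows that the iteration does not inherit this property unconditionally.

## VI. Conclusion

In this paper, we proved that RAM recovers arbitrarily close frequencies exactly, and the signal stably, when nearby sources are independent over the real numbers. We also showed that one source beyond $2L$ can trap it.

Three points remain open. The threshold $\epsilon^*$ and the time to exact termination come from compactness and are not quantified, unlike the signal error. We do not know whether the factor $K^2$ in the cell width is necessary when $n=N$. Finally, Theorem 5 concerns schedules that are small from the second iteration on, and it does not decide whether a slower schedule can resolve every triple.

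## Appendix

### A. Proof of Proposition 1

Let $\Psi_{kl}=(1-|f_k-f_l|/w)_+$, with distances taken on $\mathbb T$, and let $\circ$ denote the entrywise product. Integrating (11) over all translates of $I$ gives $P_1\circ\Psi\ge\kappa_0^{-1}I$. The Fejér factors in (9) form a positive semidefinite matrix with unit diagonal. By the Schur product theorem, $P_b\circ\Psi\ge\kappa_0^{-1}I$.

An entry of $P_b-P_b\circ\Psi$ at distance $x$ has modulus at most
$$\min\{1,(2bx)^{-2}\}\min\{1,x/w\}.$$
Each range $lw\le x<(l+1)w$ contributes at most $2r$ entries to a row. Every absolute row sum is therefore at most
$$2r\Big(\frac1{2bw}+\sum_{l\ge1}\frac1{(2blw)^2}\Big)\le\frac{2r}{bw}\le\frac1{2\kappa_0}.$$
Hence $P_b\ge(2\kappa_0)^{-1}I$. ∎

### B. Proof of Theorem 2

Take any sequence of fixed points with $\epsilon\to0$ that satisfy the last two bounds in (12). It suffices to show that the conclusion eventually holds along a subsequence. We pass to subsequences freely and write $a,R,Q$ for $a_n,R_n,Q_n$. Bounds in this proof may depend on the instance, but not on $\epsilon$.

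Duality in (4) gives a row-vector polynomial $q(f)=\sum_{t\in\Omega}q_te^{-i2\pi ft}$ with $\|q\|^2\le Q$ everywhere and $\nu=q\mu$. On the support of $\mu$, equality holds in this bound, and hence
$$\|q\|^2=Q,\qquad2\langle q',q\rangle=Q'.\tag{15}$$
Let $\lambda_k=\langle q(f_k),s_k\rangle$. Since $\nu$ and $\nu^o$ give the same samples,
$$\sum_k\lambda_k=\int Q\,d\mu=d\le\gamma,\qquad|\lambda_k|\le\|s_k\|\sqrt{Q(f_k)}\le\gamma.\tag{16}$$
The proof has four steps.

*Step 1: Rescaled limits.* We may assume that $d$, the $\lambda_k$, and the locations of the at most $N$ atoms converge. We may also assume that
$$\epsilon R^{-1}\to\Pi,\qquad\sqrt\epsilon\,q\to q_\infty.$$
Then $0\le\Pi\le I$ and $\operatorname{tr}\Pi=n-\lim d>0$. The polynomial $Q_\infty=a^H\Pi a$ is nonzero and dominates $\|q_\infty\|^2$. By (16), it vanishes at every $f_k$.

Let $\beta=(\nu-\nu^o)/\sqrt\epsilon$. By (2) and $d\le\Gamma\le\gamma$,
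$$\int|\sqrt\epsilon\,p|\,d|\beta|\le2\gamma\|p\|_R,\qquad p\in\mathcal P_n.\tag{17}$$
We claim that $x_t=\int e^{i2\pi ft}\,d\beta$ is $O((1+|t|)^n)$ uniformly in $\epsilon$. For $0\le t<N$, it is bounded by (12).

Let $\varphi_0,\dots,\varphi_{n-1}$ be the orthonormal polynomials of $\mu+\epsilon\,df$. Since
$$\sum_l\epsilon\|\varphi_l\|_2^2=\epsilon\operatorname{tr}R^{-1}\ge n-\gamma,$$
one of the polynomials $\sqrt\epsilon\,\varphi_l$ has norm bounded below. Its zeros $\zeta_h$ lie in the unit disk [20], so its leading coefficient is also bounded below in modulus.

By (17), the sequence $\prod_h(\mathsf S-\zeta_h)x$ is uniformly bounded, where $\mathsf S$ is the shift. Inverting each factor increases the order of growth by at most one. This proves the claim for $t\ge0$. Using $\overline{\varphi_l}$ proves it for $t<0$.

Hence a subsequence of $\beta$ converges in a Sobolev space of negative order to a distribution $\beta_\infty$. This distribution has finite support, and its samples on $\Omega$ vanish.

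*Step 2: The statistical dimension tends to $K$.* Fix $k$, write $x=f-f_k$, and let $2\rho\ge2$ be the order of the zero of $Q_\infty$ at $f_k$. Let $\chi$ be a smooth cutoff that equals 1 near $f_k$. Choose its support small enough to exclude all other true frequencies, limiting atoms and zeros of $Q_\infty$.

For some vector $c$, the function $c^H\Pi^{1/2}a$ has a zero of order exactly $\rho$ at $f_k$. Applying (17) to $p=c^HR^{-1/2}a$ shows that $(c^H\Pi^{1/2}a)\beta_\infty$ is a measure. Thus $x^\rho\chi\beta_\infty$ is a point mass at $x=0$, and $x^{\rho+1}\chi\beta_\infty=0$.

On the other hand, $q_\infty=O(x^\rho)$, so $xq_\infty'-\rho q_\infty=O(x^{\rho+1})$. It follows that
$$\int\chi\,\langle xq'-\rho q,\ d(\nu-\nu^o)\rangle\to0.$$
By (15), this reads
$$\rho\Big(\int\chi Q\,d\mu-\lambda_k\Big)=\frac12\int\chi\,xQ'\,d\mu+o(1).\tag{18}$$

We now determine the sign of the right side. Represent $\epsilon I$ by $n$ equally spaced atoms at fixed locations that avoid all the $f_k$. Then $R=\sum_l\alpha_la(z_l)a(z_l)^H$ is a finite sum, and the Cauchy–Binet formula gives
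$$|R|=\sum_{|J|=n}\ \prod_{l\in J}\alpha_l\prod_{\substack{l<h\\ l,h\in J}}4\sin^2\pi(z_l-z_h).$$
Draw $J$ with probability proportional to its summand. Differentiating $\ln|R|$ with respect to $\ln\alpha_l$ and $z_l$ yields
$$\alpha_lQ(z_l)=\mathbb P(l\in J),\qquad\alpha_lQ'(z_l)=\mathbb E\Big[1_{l\in J}\sum_{h\in J\setminus\{l\}}2\pi\cot\pi(z_l-z_h)\Big].$$

Let $Z_k$ count the members of $J$ among the atoms that converge to $f_k$. Then $\int\chi Q\,d\mu=\mathbb EZ_k$. In $\int\chi xQ'\,d\mu$, a pair of these atoms contributes
$$2\pi(z_l-z_h)\cot\pi(z_l-z_h)=2+o(1).$$
A pair with only one such atom contributes $o(1)$. So (18) becomes
$$\rho\,(\mathbb EZ_k-\lambda_k)=\mathbb E\binom{Z_k}2+o(1).\tag{19}$$

By (16), $\sum_k(\mathbb EZ_k-\lambda_k)\le0$. By (19), every term of this sum is asymptotically nonnegative. Hence both sides of (19) tend to zero for every $k$. Since $Z_k\le1+\binom{Z_k}2$, we obtain $\lim\lambda_k\le1$, and therefore $\operatorname{tr}\Pi\ge n-K$.

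The nonzero matrix $\Pi$ annihilates every $a(f_k)$. Thus $K<n$ and $\operatorname{rank}\Pi\le n-K$. It follows that $\Pi$ is the orthogonal projector onto the complement of these vectors, and that $\lambda_k\to1$. With $A(f)=\prod_k(e^{i2\pi f}-e^{i2\pi f_k})\in\mathcal P_n$, we get
$$Q_\infty\ge|A|^2/\|A\|_2^2.\tag{20}$$

*Step 3: The slope of the weight at $f_k$ is $o(\epsilon^{-1/2})$.* For a fixed vector $c$, let $p_c=\sqrt\epsilon\,c^HR^{-1}a$. Since $\Pi$ is a projector,
$$\|p_c\|_\mu^2=c^H(\epsilon R^{-1})(I-\epsilon R^{-1})c\to0.$$
By (5), $p_c\nu\to0$ in total variation. Using $p_c(\nu-\nu^o)=\sqrt\epsilon\,p_c\beta$, we obtain
$$\sum_kp_c(f_k)s_k\delta_{f_k}\to-(c^H\Pi a)\beta_\infty.\tag{21}$$

Choose $c$ with $c^H\Pi a=A$. Then $A\beta_\infty$ is a combination of the $\delta_{f_k}$. Since $A$ has simple zeros, $\beta_\infty$ is a combination of the $\delta_{f_k}$ and $\delta_{f_k}'$. Its samples on $\Omega$ vanish, so the independence hypothesis gives $\beta_\infty=0$.

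Now (21) shows that $p_c(f_k)\to0$ for every $c$. Taking $c=a'(f_k)$ gives $\sqrt\epsilon\,Q'(f_k)\to0$.

*Step 4: A dual certificate for $\nu^o$.* Let $W=\sqrt Q$. By (16) and $\lambda_k\to1$, the values $W(f_k)$ are bounded above and away from zero. Hence $\sqrt\epsilon\,W'(f_k)\to0$.

By the independence hypothesis, a fixed linear interpolation operator produces a polynomial $q^*$ of the same form as $q$ with
$$q^*(f_k)=W(f_k)\frac{s_k}{\|s_k\|},\qquad q^{*\prime}(f_k)=W'(f_k)\frac{s_k}{\|s_k\|}.$$
Then $\sqrt\epsilon\,q^*\to0$. The trigonometric polynomial $Q-\|q^*\|^2$ has double zeros at the $f_k$, so it is divisible by $|A|^2$. Division is continuous on the finite-dimensional space of such polynomials. Therefore
$$\frac{\epsilon(Q-\|q^*\|^2)}{|A|^2}\to\frac{Q_\infty}{|A|^2}\quad\text{uniformly}.$$

By (20), the quotient on the left is eventually strictly positive. It remains so under small perturbations of $Q$, because $q^*$ depends continuously on $Q$. For all these weights, $q^*$ certifies that $\nu^o$ is optimal, and $\|q^*\|<W$ away from the $f_k$. Every minimizer is thus supported on the $f_k$, and equals $\nu^o$ by independence. ∎

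### C. A Bound on the Prediction Error

Let $\sigma_l^2=|R_l|/|R_{l-1}|=1/[R_l^{-1}]_{00}$. This is the minimum of $\|p\|_R^2$ over $p\in\mathcal P_l$ with constant coefficient 1. In particular, $\sigma_l^2\ge\epsilon$.

**Lemma 2.** If $\mathrm{df}_l\le D$ and $1\le D<l/2$, then $\ln(\sigma_l^2/\epsilon)\le CD^2/l$.

*Proof:* The polynomial $\psi=\epsilon Q_l/l$ takes values in $(0,1]$ and satisfies
$$\int(1-\psi)\,df\le D/l,\qquad\int\psi\,d\mu+\epsilon\int\psi\,df=\epsilon.$$
By the Fejér–Riesz theorem, $\psi(f)=|P(e^{i2\pi f})|^2$, where $P$ has degree less than $l$ and no zero in the closed unit disk. Using $P/P(0)$ as a competitor gives
$$\ln(\sigma_l^2/\epsilon)\le-\ln|P(0)|^2=\int v\,df,\qquad v=-\ln\psi\ge0.$$

The open set $B=\{\psi<1/2\}$ has measure at most $2D/l<1$. Outside $B$ we have $v\le2(1-\psi)$, which contributes at most $2D/l$ to the integral.

Let $I$ be a component of $B$, let $f_0$ be an endpoint of $I$, and put $r=e^{-|I|}$. Then $v(f_0)=\ln2$. The Poisson kernel at $re^{i2\pi f_0}$ is at least $1/(C|I|)$ on $I$. Also, $|1-rz|^2\ge r|1-z|^2$ for $|z|\le1$. Applying this to each factor of $P$, we get
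$$\frac1{C|I|}\int_Iv\,df\le-\ln|P(re^{i2\pi f_0})|^2\le\ln2+l|I|.$$
Summing over the components gives $\int_Bv\,df\le C(|B|+l|B|^2)$, which is $O(D^2/l)$. ∎

We need two consequences. First, under the hypotheses of Lemma 2, the first and last diagonal entries of $T_lR_l^{-1}$ equal
$$1-\epsilon/\sigma_l^2\le CD^2/l.\tag{22}$$
Second, if $m\le n$, $\mathrm{df}_n\le D$ and $2\le D+1<m/2$, then
$$Q_n(f)\le e^{CD^2(n-m)/m}Q_m(f).\tag{23}$$
To see this, apply Lemma 2 to $\mu+\tau\delta_f$. For $m<l\le n$, the matrix determinant lemma gives
$$\frac{1+\tau Q_l(f)}{1+\tau Q_{l-1}(f)}=\frac{\sigma_l^2(\mu+\tau\delta_f)}{\sigma_l^2(\mu)}\le e^{C(D+1)^2/l}.$$
Let $\tau\to\infty$ and multiply over $l$.

### D. A Uniform Sampling Inequality

The weights of RAM depend on $\Omega$, so the following bound must hold for all $\mu$ at once.

**Lemma 3.** Under the hypotheses of Theorem 4, the following holds with probability at least $1-1/N$. For all $(\mu,\epsilon)$ with $\mathrm{df}_{\lceil N/2\rceil}\le2D$, and all vectors $h=\int a_N\,\zeta\,d\mu$ with $\zeta\in L^2(\mu)$,
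$$\|h\|^2\le2\|h\|_\Omega^2+\epsilon\|\zeta\|_\mu^2.\tag{24}$$

*Proof:* The claim is trivial for full data. Otherwise we use [19, Theorem 1.1], with a fixed accuracy parameter, in the following form. Let $X_1,\dots,X_M$ be independent copies of a random vector $X\in\mathbb C^P$ whose entries have modulus at most 1. Let $s\ge2$ and $M\ge Cs\ln(eP)\ln^2(Cs)$. Then, with probability at least $1-2e^{-M/(Cs)}$,
$$\Big|\frac1M\sum_l|X_l^Tx|^2-\mathbb E|X^Tx|^2\Big|\le\frac12\tag{25}$$
for all $x$ with $\|x\|_1\le\sqrt s$ and $\mathbb E|X^Tx|^2\le1$.

Normalize so that $\|h\|^2+\epsilon\|\zeta\|_\mu^2=1$. We will expand $h$ in a fixed dictionary with small $\ell_1$ norm.

Take a window length $l\le\lceil N/2\rceil$ and a position $0\le r<l$. Let $\tau=[T_lR_l^{-1}]_{rr}$ and
$$\phi(f)=e^{-i2\pi rf}\,[T_lR_l^{-1}a_l(f)]_r.$$
Then
$$\|1-\phi\|_\mu^2+\epsilon\|\phi\|_2^2=[\epsilon^2T_lR_l^{-2}+\epsilon T_l^2R_l^{-2}]_{rr}=\epsilon\tau.$$
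Let $\hat h(f)=\sum_th_te^{-i2\pi ft}$. The measures $\zeta\,d\mu$ and $\hat h\,df$ have the same samples on $[0,N-1]$. Hence, whenever $[t-r,t-r+l-1]\subset[0,N-1]$,
$$h_t=\int e^{i2\pi ft}\big[(1-\phi)\zeta\,d\mu+\phi\hat h\,df\big].$$
By the Cauchy–Schwarz inequality, the measure in brackets has total variation at most $\sqrt\tau$.

By Bernstein's inequality, the supremum of a function in $\mathcal P_N$ is at most twice its maximum on a uniform grid $\mathcal G$ of $8N$ points. By duality, on these indices $t$ the vector $h$ is a combination of the sinusoids $e^{i2\pi gt}$, $g\in\mathcal G$, with $\ell_1$ norm at most $2\sqrt\tau$.

*Uniform sampling.* Take $l=\lceil N/2\rceil$. Use $r=0$ on the block $\{t\le N-l\}$ and $r=l-1$ on its complement. By (22), $\tau\le CD^2/N$. In the dictionary $N^{-1/2}1_B(t)e^{i2\pi gt}$, where $B$ runs over the two blocks, the squared $\ell_1$ norm is at most $s=CD^2$.

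*Edge-weighted sampling.* Write $\xi(t)=1/(H\min(t+1,N-t))$, where $H\le C\ln N$. For each power of two $l\le\lceil N/2\rceil$, let
$$B_l=\{t:l\le\min(t+1,N-t)<2l\}.$$
Every window of length $l$ containing a point of $B_l$ lies in $[0,N-1]$. Since $\mathrm{df}_l\le2D$, some position $r$ has $\tau\le2D/l$. In the dictionary $(2lH)^{-1/2}1_{B_l}(t)e^{i2\pi gt}$, each block contributes $\ell_1$ norm at most $4\sqrt{DH}$. So we may take $s=CD\ln^3N$.

In both cases, let $X$ list the dictionary elements at $t\sim\xi$, divided by $\sqrt{\xi(t)}$. Its entries have modulus at most 1, and $P\le CN\ln N$. Then (25) gives $\|h\|^2\le\|h\|_\Omega^2+1/2$, which is (24) under our normalization. ∎

### E. Proof of Theorem 4

We work on the event of Lemma 3.

*One iteration.* Suppose that $j\ge1$ and $\mathrm{df}_n^{(j)}\le D$. Let $\mu'=\mu_j+\tau\sum_k\delta_{f_k}$. Its statistical dimension at $\epsilon_j$ is at most $D+K\le2D$. The density of $\nu_j-\nu^o$ with respect to $\mu'$ has squared $L^2(\mu')$ norm at most $d_j+\sum_k\|s_k\|^2/\tau$.

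Apply (24) to each column, use $\|Y_j-Y^o\|_\Omega\le2\eta$, and let $\tau\to\infty$. This gives
$$\|Y_j-Y^o\|_F^2\le8\eta^2+\epsilon_jd_j.\tag{26}$$
Together with (5) and $R_N^{(j)}\ge\epsilon_jI$, we obtain
$$\operatorname{tr}\big[Y^{oH}(R_N^{(j)})^{-1}Y^o\big]\le4d_j+16\eta^2/\epsilon_j.$$
Also $Q_n^{(j)}\le CQ_m^{(j)}$. This follows from monotonicity if $n\le m$, and from (14) and (23) otherwise. Theorem 1 and $\eta^2\le\kappa K\epsilon_j$ now give
$$\Gamma_j^2\le K\sum_k\|s_k\|^2Q_n^{(j)}(f_k)\le C_1\kappa K(d_j+\kappa K)\tag{27}$$
for an absolute constant $C_1\ge1$.

*Part 1.* Let $\gamma=2C_1\kappa K$. By (14), we may assume that $D\ge2\gamma$. The choice of $\epsilon_0$ gives $\Gamma_0\le\sqrt K\le\gamma$. If $\Gamma_{j-1}\le\gamma$, then $d_j\le\gamma$ by (6), and $\Gamma_j\le\gamma$ by (27). Hence
$$d_j\le\gamma,\qquad\Gamma_j\le\gamma\qquad\text{for all }j\ge1.\tag{28}$$
Part 1 follows from (26).

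*Part 2.* Consider the function $D\ln\epsilon+\ln|I+T_n^{(j)}/\epsilon|$. Its derivative with respect to $\ln\epsilon$ is $D-\mathrm{df}_n(\mu_j,\epsilon)$. So rule (13) minimizes it over $\epsilon\ge\underline\epsilon$. Let $\Phi_j$ be its value at $\epsilon_j$. By (8),
$$\Phi_{j+1}\le\Phi_j+d_{j+1}-\mathrm{df}_n^{(j)}.\tag{29}$$
In particular, $\Phi_1\le D\ln\epsilon_0+D/2$.

If $j\ge1$ and $\epsilon_j>\underline\epsilon$, then $\mathrm{df}_n^{(j)}=D$, so $\Phi_{j+1}\le\Phi_j-D/2$. Since $D\ln\epsilon_j\le\Phi_j$, we have $\epsilon_j\le\epsilon_0e^{1-j/2}$ up to and including the first $j\ge1$ at which the floor is reached. This gives the stated bound on that time.

Next, (29) shows that $\Phi_j+d_j$ decreases by at least $g_j$ at each step. It is bounded below, so $g_j\to0$. By (7) and (28), $\limsup_j\mathrm{df}_n^{(j)}\le\gamma<D$. Hence $\epsilon_j=\underline\epsilon$ for all large $j$.

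*Part 3.* Apply (24) to a measure on the $2K$ points $f_k$, $f_k+\delta$. Let $\epsilon\to0$ and then $\delta\to0$. This shows that $\|h\|^2\le2\|h\|_\Omega^2$ on the span of the $a_N(f_k)$ and $a_N'(f_k)$. Since $2K\le N$, the independence hypothesis of Theorem 2 holds.

By Part 2, Lemma 1 applies. By (26) and (28), every limiting fixed point satisfies (12) once $\underline\epsilon<\epsilon^*$. Exact termination follows as in the proof of Theorem 3.

*The halving rule.* Let $F_j=\ln|I+T_n^{(j)}/\epsilon_j|\ge\mathrm{df}_n^{(j)}$ and $c_j=\epsilon_j/\epsilon_{j+1}\in[1,2]$. By (7) and (8),
$$F_1+d_1\le3d_1,\qquad F_{j+1}+d_{j+1}\le F_j+d_j+(c_j-1)d_{j+1}.$$
At most $J=\lceil\log_2(\epsilon_0/\underline\epsilon)\rceil$ of the $c_j$ exceed 1. Thus $d_1,\dots,d_j\le\gamma$ implies $\mathrm{df}_n^{(j)}\le(J+3)\gamma\le D$. The induction leading to (28) goes through unchanged. ∎

### F. Proof of Theorem 5

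Let $\tilde a(f)=e^{-i\pi(N-1)f}a_N(f)$, and call the functions $c^H\tilde a(f)$ *centered polynomials*. On the real axis, this class is closed under conjugation. A nonzero member has at most $N-1$ zeros modulo 1, counted with multiplicity. Call a member *real-rooted* if it is a real multiple of $\prod_{l=1}^{N-1}\sin\pi(f-z_l)$ with real $z_l$.

Let $\mathcal V$ be the compact set of real-rooted $\omega$ with $\|\omega\|_2=1$ and $\sum_k\omega(f_k)\tilde s_k=0$. Let $\mathcal V_0$ consist of its members that have no zero in $(f_1,f_K)$.

**Lemma 4.** Let $K\ge3$. Suppose that the real linear relations among $\tilde s_1,\dots,\tilde s_K$ are the multiples of one vector $\theta$ with no zero entry. Let $\nu_1$ be feasible, with $d_1=\|d\nu_1/d\mu_1\|_{\mu_1}^2<\infty$. If $\mu_1$ is supported on the zeros of some $\omega_1\in\mathcal V_0$, then RAM is trapped.

*Proof:* The set $\mathcal V_0$ is closed, because all zeros are real and vary continuously. If $\omega\in\mathcal V_0$, then $\omega(f_2)\ne0$, so $(\omega(f_k))_k$ is a nonzero multiple of $\theta$. Thus $\omega$ has no zero in the closed arc $[f_1,f_K]$, and $\mathcal V_0$ is also open in $\mathcal V$.

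By (6), $d_j\le\bar d=\max\{d_1,N\}$. Since $E_j\le E_1$, the smallest eigenvalue of $R_N^{(j)}$ is at most $\lambda=e^{E_1/N}$. The matrix $T_N^{(1)}$ is singular, so $\lambda\to0$ as $\epsilon'\to0$.

Subtracting the smallest eigenvalue from $R_N^{(j)}$ leaves a singular positive semidefinite Toeplitz matrix, which has at most $N-1$ atoms. Hence there are real-rooted $\omega_j$ of unit norm, starting with $\omega_1$, such that $\|\omega_j\|_{R^{(j)}}^2\le\lambda$. Since $T_N^{(j+1)}\le d_{j+1}R_N^{(j)}$, we also have $\|\omega_j\|_{\mu_{j+1}}^2\le\bar d\lambda$.

For every centered polynomial $p$, feasibility and (5) give
$$\Big\|\sum_kp(f_k)\tilde s_k\Big\|\le\sqrt{\bar d}\,\|p\|_{\mu_j}.\tag{30}$$
By compactness, the distance from $\omega_j$ to $\mathcal V$ tends to zero with $\epsilon'$, uniformly in $j$.

We show that the sequence cannot jump from near $\mathcal V_0$ to near $\mathcal V\setminus\mathcal V_0$. Suppose that such jumps occur for arbitrarily small $\epsilon'$. Along a sequence of them, $\omega_j\to\omega\in\mathcal V_0$ and $\omega_{j+1}\to\hat\omega\in\mathcal V\setminus\mathcal V_0$. For a fixed nonreal $z$, consider
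$$p(f)=\big[\omega_j(f)\omega_{j+1}(z)-\omega_{j+1}(f)\omega_j(z)\big]\frac{\sin\pi(f-f_1)}{\sin\pi(f-z)}.$$
This is a centered polynomial, and $\|p\|_{\mu_{j+1}}\to0$.

Apply (30) to the real and imaginary parts of $p$. The limit of $(p(f_k))_k$ is then a complex multiple of $\theta$. Its first entry is zero, so the whole vector is zero. The second entry gives
$$\omega(f_2)\hat\omega(z)=\hat\omega(f_2)\omega(z)$$
for every nonreal $z$. Hence $\hat\omega=\pm\omega\in\mathcal V_0$, a contradiction.

Therefore, for small $\epsilon'$, we have $|\omega_j|\ge c>0$ on $[f_1,f_K]$ for all $j$. By (5), $|\nu_j|([f_1,f_K])\le\sqrt{\bar d\lambda}/c$, which tends to zero with $\epsilon'$. ∎

*Part 1.* Choose a real-rooted $\omega^*$ with simple zeros outside $[f_1,f_K]$, and put $\theta_k^*=\omega^*(f_k)$. Choose $2L+1$ centered amplitudes that span $\mathbb C^L$ over $\mathbb R$ and satisfy the relation $\theta^*$.

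For all nearby amplitudes, the relations are the multiples of some $\theta$ near $\theta^*$. Since $K\le N$, there is a real centered polynomial $\omega$ near $\omega^*$ with $\omega(f_k)=\theta_k$. It still has $N-1$ simple real zeros outside $[f_1,f_K]$.

The coefficient vector of $\omega$ annihilates $Y^o$. Hence $Y^o$ has a decomposition $\nu_1$ on these zeros. Lemma 4 applies with $\mu_1=|\nu_1|$.

*Part 2.* Choose $\alpha<1$ with $\alpha\cos\pi\Delta>\cos\frac\pi{N-1}$. Define $z_1<\dots<z_{N-2}$ in $(\Delta,1-\Delta)$ by
$$\alpha\cos\pi z_l=\cos\frac{l\pi}{N-1}.$$
The real centered polynomial
$$q^*(f)=-\cos\big((N-1)\arccos(\alpha\cos\pi f)\big)$$
satisfies $q^*(z_l)=(-1)^{l+1}$, and $|q^*|<1$ at all other points modulo 1.

The vectors $\tilde a$ at the $N+1$ ordered points $-\Delta,0,\Delta,z_1,\dots,z_{N-2}$ satisfy a real linear relation with nonzero alternating coefficients. Hence there are real nonzero $s_k^*$ and $c_l$ with
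$$y^*=\sum_{k=1}^3s_k^*\tilde a(f_k)=\sum_{l=1}^{N-2}c_l\tilde a(z_l),\qquad\operatorname{sign}c_l=(-1)^{l+1}.$$
The polynomial $q^*$ certifies that the second decomposition is the unique ANM solution for $y^*$.

Let $\omega^*(f)=\prod_l\sin\pi(f-z_l)$ and $\theta_k^*=\omega^*(f_k)\cos\pi f_k\ne0$. Then $\sum_k\theta_k^*s_k^*=0$. Let $U_\delta$ be the set of centered amplitude triples that lie within $\delta$ of $s^*$, span $\mathbb C$ over $\mathbb R$, and have a relation vector within $\delta$ of $\theta^*$. This set is open. It contains $s^*+iv$ for every small real $v$ that is orthogonal to $\theta^*$ and not parallel to $s^*$.

We verify the hypothesis of Lemma 4 on $U_\delta$ for small $\delta$. Take any sequence of such signals with $\delta\to0$. Their ANM solutions converge weakly to that of $y^*$. Along a subsequence, their centered dual polynomials converge to a dual optimum $q$ for $y^*$.

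Suppose that infinitely many of these solutions have $N$ atoms. For each of them, one minus the squared modulus of the dual polynomial has $N$ double zeros and therefore vanishes identically. We may then take $|q|\equiv1$, so $q$ is a single sinusoid.

Moreover, $\Re q-q^*$ has $2(N-2)\ge N$ zeros counted with multiplicity, so $\Re q=q^*$. This is impossible. The highest coefficient of $q^*$ has modulus $\alpha^{N-1}/2$, whereas that of $\Re q$ has modulus $0$ or $1/2$.

Thus the ANM solutions eventually have at most $N-1$ atoms, and each is supported on the zeros of some $\omega\in\mathcal V$. Every limit of these $\omega$ vanishes at all the $z_l$, so it has the form
$$\omega^*(f)(\beta_1\cos\pi f+\beta_2\sin\pi f).$$
Its values at the $f_k$ are proportional to $\theta^*$, which forces $\beta_2=0$. The limit therefore has no zero in $[-\Delta,\Delta]$. Hence $\omega\in\mathcal V_0$ for small $\delta$, and Lemma 4 applies. ∎
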